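# Information Percolation Beyond Typical Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information-percolation bounds of Abbe and Boix-Adserà and of Polyanskiy and Wu show that, in a noisy synchronization problem, the true labels of distant vertices say little about the label at the origin. This is correlation decay for a typical boundary condition. Abbe and Boix-Adserà asked how it relates to classical correlation decay, which concerns all boundary conditions. On trees the two notions have different thresholds.

In this note we show that on $\mathbb Z^d$ decay of conditional information implies worst-case correlation decay. Almost surely the posterior is the only Gibbs measure, an adversary who chooses the boundary after seeing the data cannot change the exponential rate of decay, and Glauber dynamics mixes in polynomial time. This holds for all finite alphabets, non-uniform labels and asymmetric channels, under a moment condition on the likelihood ratios.

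In particular, the $\pm J$ Ising model has a unique Gibbs measure on and near the Nishimori line whenever $\tanh^2\beta<p_c(\mathbb Z^d)$. The classical comparison with the ferromagnet requires at least $\tanh\beta\le p_c(\mathbb Z^d)$.

## 1 Introduction

### 1.1 Lattice synchronization model

Fix $d\ge2$ and a finite alphabet $\Sigma$. The vertices of $\mathbb Z^d$ carry i.i.d. labels $X_v$ whose law $\pi$ has full support. Orient the edges in the positive coordinate directions. Given $X$, each edge $e=(u,v)$ independently receives an observation $Y_e$ from a channel $Q$ with positive density $q(\cdot\mid X_u,X_v)$.

Put $\psi_e(a,b)=\log q(Y_e\mid a,b)$ and $\|\psi_e\|=\max\psi_e-\min\psi_e$. We assume throughout that
$$\mathbb E\,e^{\lambda\|\psi_e\|}<\infty\quad\text{for all }\lambda>0.\tag{1}$$
This covers bounded likelihood ratios and Gaussian noise.

**Definition 1.1.** We call $(X,Y)$ a *lattice synchronization model*. It is a *spin synchronization model*, as in [AB19], if $\pi$ is uniform on $\{\pm1\}$ and $Q$ depends only on $X_uX_v$.

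Distances are in the $\ell^\infty$ norm. We write $B(z,r)$ for the box of radius $r$ around $z$, and $B_r=B(0,r)$. The outer vertex boundary of $D$ is $\partial D$, and $Y_D$ denotes the observations on edges meeting $D$.

**Connection to Gibbs measures.** For finite $D$ and a configuration $\tau$, define a probability measure on the configurations that equal $\tau$ off $D$ by
$$\mu_D^\tau(x)\propto\prod_{v\in D}\pi(x_v)\prod_{e=(u,v)\text{ meeting }D}e^{\psi_e(x_u,x_v)}.$$
A *Gibbs measure* is a law on $\Sigma^{\mathbb Z^d}$ with these conditional distributions. Since $\mu_D^X$ is the law of $X$ given $Y$ and $X_{D^c}$, the posterior $\mu=\mathcal L(X\mid Y)$ is a Gibbs measure.

If $D$ is a box, then as laws on $\Sigma^D$,
$$\mu_D^\tau\le\exp\Big(2\sum_e\|\psi_e\|\Big)\mu_D^{\tau'}.\tag{2}$$
The sum has one term for each vertex of $\partial D$ where $\tau\ne\tau'$, namely the edge joining that vertex to $D$.

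**Connection to information percolation.** We measure average-case decay by the mutual information, in nats,
$$\iota(\ell)=\max_{S\subset B_\ell\setminus\{0\}}I(X_0;X_{\partial B_\ell}\mid X_S,Y_{B_\ell}).$$
Let $\eta$ be the KL strong data-processing constant of $Q$. For symmetric spin channels it equals the Chi-squared information $I_2(X_u;X_v\mid Y_{uv})$ [AB19]. Let $\mathrm{conn}_\eta$ denote connection probability in bond percolation with parameter $\eta$.

Polyanskiy and Wu [PW18, Theorem 2] proved that, on any graph and for independent labels with arbitrary laws on $\Sigma$,
$$I(X_u;X_W\mid Y)\le\log|\Sigma|\cdot\mathrm{conn}_\eta(u,W).\tag{3}$$
The Chi-squared version for symmetric spin channels is due to Abbe and Boix-Adserà [AB18].

Conditioning on $X_S$ leaves the labels independent, so $\iota(\ell)\le\log|\Sigma|\cdot\mathrm{conn}_\eta(0,\partial B_\ell)$. This decays exponentially when $\eta$ is below the bond percolation threshold $p_c(\mathbb Z^d)$ [Me86, AiB87].

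### 1.2 Main result

The quantity $\iota$ tests only the boundary condition $X$. A box of radius $R$ has $e^{\Theta(R^{d-1})}$ boundary conditions, so for $d\geq3$ a bound of order $e^{-cR}$ is far too weak for a union bound. Our main result says that it controls all of them nevertheless.

To include misspecified models, call $\psi'$ a *$\delta$-perturbation* if two conditions hold. First, each $\psi'_e:\Sigma^2\to\mathbb R$ is generated from $(X_u,X_v,Y_e)$ by a fixed channel, independently over edges. Second, $\mathbb E\min(1,\|\psi'_e-\psi_e\|)\le\delta$.

**Theorem 1.2.** *There is $M=M(d)$ with the following property. Suppose that $\iota(\ell)\le\ell^{-M}$ for infinitely many $\ell$, as is the case whenever $\eta<p_c(\mathbb Z^d)$. Then:*

*(a) Almost surely, the posterior is the only Gibbs measure.*

*(b) Let $\alpha>0$ and $R^+=R+\lceil2R^{2/3}\rceil$. For all large $R$ and every measurable $g=g(x_{B_R},Y)$ with values in $[0,1]$,*
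$$\mathbb E\max_\tau\mu^\tau_{B_{R^+}}(g)\le e^{\alpha R}\,\mathbb E\,g(X_{B_R},Y)+e^{-R/\alpha}.$$

*(c) Consider the model on the $d$-dimensional torus with $N$ vertices. With probability tending to one, single-site heat-bath Glauber dynamics mixes from every initial state in $N^{2+o(1)}$ steps.*

*(d) There is $\delta>0$ such that every $\delta$-perturbation $\psi'$ almost surely has a unique Gibbs measure. If $\psi'$ satisfies (1), then (c) holds for it too.*

In (b) the maximum is inside the expectation, so the boundary may depend on the data. An event that is exponentially unlikely for the true labels stays exponentially unlikely, at the same rate, under the worst boundary condition placed $o(R)$ further out.

Section 2 gives applications, and Section 3 contains the proof.

### 1.3 Comparison to previous results

**Comparison to [AB18, AB19, PW18].** These papers extend the tree bound of [EKPS00] to graphs with cycles, and they concern the true boundary labels. So does the boundary irrelevance theorem of [ACGP21] for amenable graphs with side information. The first of the future directions in [AB19] notes that worst-case criteria give weaker bounds and asks for the connection to be developed. Theorem 1.2 shows that on $\mathbb Z^d$ the worst-case conclusions hold throughout the subcritical range of information percolation.

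**Comparison to uniqueness criteria.** The standard tools are Dobrushin's condition [D68], disagreement percolation [BM94], and random-cluster domination by the ferromagnet [N97, Chapter 3]. See [GHM99, Section 9] for a survey. For Ising couplings these tools see only absolute values, so they cannot exploit cancellation between random signs.

Boundary conditions that depend on the disorder can really matter. In long-range spin glasses they produce additional Gibbs states even at high temperature [GNS93].

**Comparison to mixing results.** Cesi, Maes and Martinelli [CMM97] bound relaxation times of disordered magnets assuming that spatial mixing, for all boundary conditions, holds with high probability. The results of [EEGP23] concern the random-field ferromagnet, which is monotone. Our models are frustrated, and our hypothesis involves no worst-case boundary condition.

Several ingredients of the proof are classical:

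- sequential sampling from local marginals, as in [FY18];
- the passage from exponential moments to transport bounds [BG99];
- contraction of block updates [DS85, DSVW04];
- the separate treatment of clusters of bad disorder [CMM97].

The new step is Lemma 3.1, together with the use of the true labels as a reference configuration for all others.

## 2 Spin synchronization and the random-bond Ising model

### 2.1 The percolation bound against an adversary

For a spin synchronization model, put
$$I_R=I_2(X_0;X_{\partial B_R}\mid Y)=\mathbb E\big[\mu^X_{B_R}(x_0)^2\big],\qquad I_R^{\max}=\mathbb E\max_\tau\mu^\tau_{B_R}(x_0)^2.$$
Here $\mu^\tau_{B_R}(x_0)$ is the mean of the spin at the origin.

**Corollary 2.1.** *Under the hypothesis of Theorem 1.2,*
$$\limsup_{R\to\infty}\tfrac1R\log I_R^{\max}=\limsup_{R\to\infty}\tfrac1R\log I_R.$$
*If $0<\eta<p_c(\mathbb Z^d)$, then $I_R^{\max}\le e^{o(R)}\,\mathrm{conn}_\eta(0,\partial B_R)$.*

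*Proof.* Clearly $I_R\le I_R^{\max}$, and $I_R^{\max}$ is non-increasing. Apply (b) to $g(x)=\mu^x_{B_{R-1}}(x_0)^2$. By Jensen's inequality,
$$I_{R^+}^{\max}\le e^{\alpha R}I_{R-1}+e^{-R/\alpha}.$$
Since $\alpha$ is arbitrary, the first claim follows.

For the second, (3) and Pinsker's inequality give $I_R\le2\,\mathrm{conn}_\eta(0,\partial B_R)$. Extending an open path straight outwards gives $\mathrm{conn}_\eta(0,\partial B_{R+j})\ge\eta^j\,\mathrm{conn}_\eta(0,\partial B_R)$. This absorbs both the shift from $R$ to $R^+$ and the term $e^{-R/\alpha}$. ∎

### 2.2 The Nishimori line

The $\pm J$ Ising model has weights $\exp(\beta\sum J_{uv}\sigma_u\sigma_v)$. The $J_{uv}$ are i.i.d. signs with $\mathbb P(J_{uv}=-1)=p\le1/2$. Put $\theta=1-2p$. The *Nishimori line* is the curve $\tanh\beta=\theta$.

**Corollary 2.2.** *There is an open set of parameters $(p,\beta)$, containing the part of the Nishimori line with $\theta^2<p_c(\mathbb Z^d)$, on which the $\pm J$ model almost surely has a unique Gibbs measure and satisfies Theorem 1.2(c).*

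*Proof.* Take $Y_{uv}=X_uX_vJ_{uv}$, for which $\eta=\theta^2$. Up to a constant, $\psi_e(a,b)=\beta Y_eab$ with $\tanh\beta=\theta$. The substitution $\sigma_v=x_vX_v$ turns this into the $\pm J$ model.

For nearby $(p',\beta')$, couple the signs $J'$ to $J$ so that each differs with probability $|p-p'|$. Then $\psi'_{uv}(a,b)=\beta'X_uX_vJ'_{uv}ab$ is a $\delta$-perturbation with $\delta=|p-p'|+2|\beta-\beta'|$, and (d) applies. ∎

Domination by the ferromagnet gives uniqueness up to the ferromagnetic critical point $\beta_c$, and $\tanh\beta_c\le p_c(\mathbb Z^d)$ [GHM99]. So Corollary 2.2 goes strictly further along the Nishimori line in every dimension.

| | Ferromagnetic domination | Corollary 2.2 |
|---|---|---|
| $d=2$ | $p>0.2928\ldots$ | $p>0.1464\ldots$ |
| $d\to\infty$ | $\theta\le(1-o(1))/(2d)$ | $\theta\le(1-o(1))/\sqrt{2d}$ |

For $d=2$, simulations place the transition at $p\approx0.109$ [HPP01].

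### 2.3 Lattices vs. trees

The order $d^{-1/2}$ is optimal. As in [AMMSS17], average the estimators $\theta^{-R}X_{\mathrm{end}(P)}\prod_{e\in P}Y_e$ over the oriented paths $P$ of length $R$ from the origin. The average $T$ satisfies $\mathbb E[X_0T]=1$ and $\mathbb ET^2=\mathbb E\,\theta^{-2|P\cap P'|}$, for two independent uniform paths $P,P'$.

The number of edges shared by two infinite oriented walks is geometric with ratio $(1+o(1))/d$ [CD83]. Hence $\mathbb ET^2$ is bounded once $\theta^2>(1+o(1))/d$. Distant labels then carry information about $X_0$, and uniqueness fails.

The geometry of the lattice is essential. On the $k$-ary tree, information decays exponentially for $k\theta^2<1$. However, the signs of the couplings can be removed by flipping spins, so uniqueness holds only for $k\theta\le1$ [EKPS00].

## 3 Proof of Theorem 1.2

The proof rests on two facts.

(i) The joint law of $(X,Y)$ has finite range of dependence. So the number of errors made by a local sampler has an exponential tail. By (2), an adversary who changes $n$ boundary labels can therefore cause only a number of errors proportional to $n$.

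(ii) A large box has far more interior vertices than boundary vertices. So a linear bound, even with a large constant, makes block updates contract.

We generate the model from an i.i.d. *environment* $\omega=(\omega_v)$, where $\omega_v$ contains $X_v$ and the channel noise of the edges leaving $v$. Sampling uses independent i.i.d. randomness $U=(U_v)$, and $\mathbb P_U$ denotes probability with $\omega$ fixed. The constants $C,c$ depend only on $d$.

### 3.1 Typical boxes are stiff

Let $\mathcal W$ be the Wasserstein distance between laws on $\Sigma^D$ for the Hamming metric. Given $\ell$, set
$$m=2\ell+3,\qquad r=m^{d+1},\qquad K=(2r+1)^d,\qquad A=(2\ell+4)K^2.$$
Call a box $D$ *stiff for $X$* if, for every $\tau$,
$$\mathcal W(\mu_D^\tau,\mu_D^X)\le A\cdot\#\{v\in\partial D:\tau_v\ne X_v\}.$$

**Lemma 3.1.** *For large $\ell$, any box $D$ is stiff for $X$ with probability at least $1-4|D|(\sqrt{\iota(\ell)}+e^{-\ell})$.*

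*Proof.* Write $\iota=\iota(\ell)$. We may assume $|D|\sqrt\iota\le1/2$.

*(Step 1) A local sampler.* Color the vertices by their residues modulo $m$, and order the $m^d$ colors. For $z\in D$, let $S_z$ consist of the vertices of $B(z,\ell)$ that lie outside $D$ or have an earlier color than $z$. Put $F_z=B(z,\ell)\setminus S_z$ and
$$q_z(\cdot\mid x)=\mathbb P\big(X_z\in\cdot\mid X_{S_z}=x_{S_z},\,Y_{B(z,\ell)}\big).$$

A *sweep* processes the colors in order. At each $z\in D$ of the current color, with current configuration $x$, it does the following.

1. Draw a proposal from $q_z(\cdot\mid x)$, using one uniform variable attached to $z$.
2. Resample $F_z$ from $\mu_{F_z}^x$, using a second uniform variable, so that the new label at $z$ is maximally coupled with the proposal.

Say that $z$ *fails* if its new label differs from the proposal. Let $f(x)$ be the number of failures in a sweep started from $x$.

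The sets $F_z$ of one color are disjoint and non-adjacent, so a sweep preserves every $\mu_D^\tau$. The label at $z$ never changes after its color is processed. Everything that happens at $z$ is determined by the initial configuration, $\omega$ and $U$ on $B(z,r)$. In particular, changing $n$ initial labels changes $f$ by at most $Kn$.

Define $\sigma$ by setting $\sigma=X$ off $D$ and, color by color, drawing $\sigma_z$ from $q_z(\cdot\mid\sigma)$ with the same first uniform variables. It is a function of $(X_{D^c},Y,U)$.

Suppose that $x$ differs from $X$ at $n$ vertices outside $D$. By induction on colors, the sweep from $x$ ends with $\sigma_z$ at $z$ unless $B(z,r)$ contains a failure or one of these $n$ vertices. Hence
$$\text{the output differs from }\sigma\text{ at no more than }K(f(x)+n)\text{ vertices of }D.\tag{4}$$

*(Step 2) Failures from the true labels.* Start the sweep from $X$. At every stage, the current configuration and $Y$ have the joint law of $(X,Y)$. The marginal of $\mu^X_{F_z}$ at $z$ is the law of $X_z$ given $X_{S_z}$, $X_{\partial B(z,\ell)}$ and $Y_{B(z,\ell)}$. By Pinsker's inequality, each vertex therefore fails with probability at most $\sqrt\iota$.

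Split $D$ into the $K$ residue classes modulo $2r+1$, and let $f_j$ count the failures in class $j$. Within a class the failures are independent, since they depend on disjoint parts of $(\omega,U)$. By convexity,
$$\mathbb E\,e^{f(X)/K}\le\frac1K\sum_j\mathbb E\,e^{f_j}\le(1+2\sqrt\iota)^{|D|}\le1+4|D|\sqrt\iota.$$
As $e^{f/K}\ge1$, Markov's inequality shows that, except with probability $4|D|\sqrt\iota$,
$$\mathbb E\big[e^{f(X)/K}\mid X_{D^c},Y\big]\le2.\tag{5}$$
By (1), for large $\ell$ all edges between $D$ and $\partial D$ have $\|\psi_e\|\le\ell$, except with probability $|D|e^{-\ell}$. Fix $(X_{D^c},Y)$ with both properties.

*(Step 3) Failures under any boundary condition.* Let $\tau$ differ from $X$ at $n$ vertices of $\partial D$. We may assume that it equals $X$ elsewhere outside $D$. Draw $x\sim\mu_D^\tau$, and let $\bar x$ equal $x$ on $D$ and $X$ off $D$.

By (2) and (5), $\mathbb E\,e^{f(\bar x)/K}\le2e^{2\ell n}$. Jensen's inequality gives
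$$\mathbb Ef(x)\le Kn+\mathbb Ef(\bar x)\le Kn+K(1+2\ell n).$$
The output of the sweep has law $\mu_D^\tau$, so (4) yields
$$\mathcal W\big(\mu_D^\tau,\mathcal L(\sigma_D)\big)\le K^2\big(1+(2\ell+2)n\big).$$
This also applies to $\tau=X$, with $n=0$. For $n\ge1$ the triangle inequality now gives $\mathcal W(\mu_D^\tau,\mu_D^X)\le An$. For $n=0$ there is nothing to prove. ∎

### 3.2 Forgetting the initial configuration

**Definition 3.2.** A *scheme of range $\rho$* is a translation-covariant rule that uses $(\omega,U)$ to transform every configuration $x$ into a configuration $\Phi(x)$, in at most $\rho$ rounds. It must satisfy the following conditions.

- Each round has a family of disjoint, non-adjacent finite *blocks*. They may depend on $(\omega,U)$ but not on $x$.
- Given $\omega$, all the blocks and the configurations so far, the blocks $D$ of the current round are resampled independently from $\mu_D^y$, where $y$ is the current configuration. Other labels are unchanged.
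- The blocks containing $z$ lie in $B(z,\rho)$. These blocks and the successive labels at $z$ are determined by $(x,\omega,U)$ on $B(z,\rho)$.

The *error* of the scheme is $\mathbb E\,\varepsilon_0$, where
$$\varepsilon_z(\omega)=\max_{x,x'}\mathbb P_U\big(\Phi(x)_z\ne\Phi(x')_z\big).$$

The variables $\varepsilon_z$ at mutual distances greater than $2\rho$ are independent. For fixed $\omega$, a scheme preserves every Gibbs measure.

A scheme also preserves the marginal of $\mu_\Lambda^\tau$ on the vertices at distance more than $\rho(\rho+1)$ from $\Lambda^c$. Indeed, the law of those labels does not change if we skip the blocks that are not contained in $\Lambda$.

**Proposition 3.3.** *For large $\ell$ there is a scheme of range $\ell^C$ and error at most $\ell^C(\sqrt{\iota(\ell)}+e^{-c\ell})$.*

*Proof.* Let $L=41dA$ and $D_v=B(v,L)$. We use $\ell$ rounds. In each round, mark the vertices independently with probability $(4L+5)^{-d}$. The blocks are the boxes $D_v$ for which $v$ is the only marked vertex of $B(v,2L+2)$. If $a$ is the probability that $D_v$ is a block, then each vertex is covered with probability
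$$\kappa=a(2L+1)^d\ge e^{-1}3^{-d}.$$

First run a reference chain $X^t$ from $X^0=X$, resampling these blocks. The blocks are independent of $\omega$, so $(X^t,Y)$ has the law of $(X,Y)$ for every $t$.

Now consider a chain $x^t$ started from any $x$. To update a block $D$, take a $\mathcal W$-optimal coupling of $\mu_D^{X^t}$ and $\mu_D^{x^t}$, chosen as a fixed measurable function of these two laws. Draw $x^{t+1}_D$ from its conditional law given $X_D^{t+1}$, using a fresh uniform variable attached to the center of $D$. This defines a scheme of range $\ell(3L+2)$.

Let $\phi(z)=e^{-\|z\|_\infty/L}$ and $H_t=\sum_z\phi(z)\mathbf 1\{x_z^t\ne X_z^t\}$. Note that $\sum_z\phi(z)\le CL^d$. We have $\phi(y)\le e^3\phi(z)$ for $y\in D_v$ and $z\in\partial D_v$. Each $z$ lies in $\partial D_v$ for $2d(2L+1)^{d-1}$ choices of $v$.

Separating uncovered vertices, stiff blocks and other blocks gives
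$$\mathbb E[H_{t+1}\mid\omega,\text{past}]\le\Big(1-\kappa+\kappa\frac{2de^3A}{2L+1}\Big)H_t+e\sum_v\phi(v)\mathbf 1\{D_v\text{ is not stiff for }X^t\}.$$
By the choice of $L$, the coefficient of $H_t$ is at most $1-\kappa/2$. Therefore
$$\mathbb P_U(x_0^\ell\ne X_0^\ell)\le CL^de^{-\kappa\ell/2}+e\sum_{t<\ell}\sum_v\phi(v)\,\mathbb P_U(D_v\text{ is not stiff for }X^t).$$
The right side does not depend on $x$, so twice this quantity bounds $\varepsilon_0(\omega)$. Take expectations and apply Lemma 3.1. Since $L$ is polynomial in $\ell$, the claim follows. ∎

### 3.3 Improving a scheme

This subsection does not use the fact that $\psi$ comes from a posterior.

Let $\Phi$ have range $\rho$ and error at most $\varepsilon>0$. Put $s=2\rho+1$ and $V=(2s+1)^d$, and fix an integer $k\ge2$. Call $z$ *bad* if $\varepsilon_z>\sqrt\varepsilon$. This has probability at most $\sqrt\varepsilon$.

A connected component of bad vertices is *small* if it has at most $kV$ vertices and diameter at most $2ks$. Otherwise it is *large*. Let $\Phi_k$ be $\Phi$ followed by one round whose blocks are the small components. Each is resampled with a fresh uniform variable attached to its lexicographically first vertex. Then $\Phi_k$ is a scheme of range $3ks$.

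**Lemma 3.4.** *A given vertex lies in a large component with probability at most $(eV\sqrt\varepsilon)^k$. If $\omega$ is such that $z$ is not in a large component, then for any random $x,x'$ independent of $U$,*
$$\mathbb P\big(\Phi_k(x)_z\ne\Phi_k(x')_z\big)\le\zeta\max_{y\in B(z,3ks)}\mathbb P(x_y\ne x'_y),\qquad\zeta=4d^2k^2V^3\sqrt\varepsilon.\tag{6}$$

*Proof.* Starting from a bad vertex, repeatedly choose a vertex of its component at distance exactly $s$ from the set already chosen. If this stops before $k$ vertices are chosen, then by connectedness the whole component lies within distance $s$ of them, and it is small.

So a large component yields $k$ bad vertices at mutual distances at least $s$. They form a connected set in the graph that joins vertices at distance at most $s$. This graph has degree less than $V$, so at most $(eV)^k$ such sets contain a given vertex. Independence proves the first claim.

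For the second, let $T=\{z\}$ if $z$ is not bad. Otherwise let $T$ be the outer boundary of its component. Then $|T|\le2dkV$ and $T$ contains no bad vertex.

The outputs of $\Phi_k$ agree at $z$ whenever the outputs of $\Phi$ agree on $T$. For $y\in T$, the outputs of $\Phi$ can differ at $y$ only if $x\ne x'$ somewhere in $B(y,\rho)$. Given $x,x'$, they then differ with probability at most $\sqrt\varepsilon$. A union bound gives (6). ∎

**Proposition 3.5.** *There is $\rho_0(d)$ with the following property. Suppose that some scheme has range $\rho\ge\rho_0$ and error at most $\rho^{-13d}$. Then*
$$\text{for every }t\ge1\text{ there is a scheme of range }O(t^9)\text{ and error at most }e^{-t}.\tag{7}$$

*Proof.* Suppose the error is at most $\varepsilon$, where $\varepsilon\le\rho^{-13d}$. Compose eight copies of $\Phi_8$ with independent sampling randomness. The result has range at most $192(2\rho+1)\le400\rho$.

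If no large component meets $B_{400\rho}$, iterating (6) bounds the probability of disagreement at the origin by $\zeta^8$. So the new error is at most
$$\zeta^8+|B_{400\rho}|(eV\sqrt\varepsilon)^8\le C\rho^{24d}\varepsilon^4\le\varepsilon^2.$$
For $\rho\ge400$ we have $\varepsilon^2\le(400\rho)^{-13d}$, so the step can be repeated. After $j$ steps the range is $400^j\rho$ and the error is at most $e^{-2^j}$. Since $400<2^9$, this proves (7). ∎

### 3.4 Conclusion of the proof

Choose $M(d)$ so large that, whenever $\ell$ is large and $\iota(\ell)\le\ell^{-M}$, Proposition 3.3 gives a scheme of range $\rho\ge\rho_0$ and error at most $\frac12\rho^{-13d}$. Then (7) holds.

*Proof of (a).* Fix $\omega$ and apply a scheme to samples from two Gibbs measures. Their marginals on a finite set $\Delta$ are then seen to be within total variation distance $\sum_{z\in\Delta}\varepsilon_z(\omega)$. Along the schemes in (7) with $t=1,2,\ldots$, these bounds have summable expectations. So they tend to zero almost surely, for all $\Delta$ at once. ∎

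*Proof of (b).* Call a quantity *negligible* if it is $O(e^{-\lambda R})$ for every $\lambda$, uniformly in $g$. Let $b=\lfloor R^{1/3}\rfloor$ and $w=b^2$. Let $\tau(Y)$ attain the maximum, and put $\nu=\mu^\tau_{B_{R^+}}$ and $\gamma=\nu(g)$. Define
$$G_j(x)=\mu^x_{B_{R+w-j}}(g)\quad(0\le j\le w),\qquad Z_i=\min_{(i-1)b\le j\le ib}G_j\quad(1\le i\le b).$$
Under $\nu$, the sequence $G_j$ is a martingale with mean $\gamma$, and it is positive if $\gamma>0$. Lemma A.1 gives
$$\gamma^{1+1/b}\le2(w+1)^4\sum_i\nu(Z_i).\tag{8}$$

By (7), there is a scheme $\Phi$ with error at most $R^{-2d}$ and range $\rho=O(\log^9R)$. Given $\omega$, draw $x'\sim\nu$ and a fresh posterior sample $x\sim\mu$. Then $\Phi(x)$ has law $\mu$. For large $R$, $\Phi(x')$ has law $\nu$ on $B_{R+w+1}$. We discard two events.

The first is that $\Phi(x)$ and $\Phi(x')$ differ at $R(4\rho+1)^d$ or more vertices of $B_{2R}$. In that case they differ at $R$ vertices whose mutual distances exceed $2\rho$. Given $(\omega,x,x')$, disagreements at such vertices are independent and have probabilities at most $\varepsilon_z$. These $\varepsilon_z$ are themselves independent. So the event has probability at most $(|B_{2R}|R^{-2d})^R$, which is negligible.

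The second is that some set of at most $R^{3/4}$ edges in $B_{2R}$ has $\sum\|\psi_e\|>\alpha R/8$. There are $e^{o(R)}$ such sets, and the $\psi_e$ are independent given $X$. By (1) and the exponential Markov inequality, this event also has negligible probability.

Suppose neither event occurs. The boundaries $\partial B_{R+w-j}$ are disjoint. So for each $i$ there is $j\in[(i-1)b,ib]$ whose boundary carries at most $R(4\rho+1)^d/b\le R^{3/4}$ disagreements. By (2),
$$Z_i(\Phi(x'))\le G_j(\Phi(x'))\le e^{\alpha R/4}G_j(\Phi(x)).$$
For each fixed $j$ we have $\mathbb E\,G_j(\Phi(x))=\mathbb E\,g(X_{B_R},Y)$. Summing over $j$ and using (8), we obtain for large $R$
$$\mathbb E\,\gamma^{1+1/b}\le e^{\alpha R/2}\,\mathbb E\,g(X_{B_R},Y)+\text{negligible}.$$
Finally, $\gamma\le e^{-2R/\alpha}+e^{2R/(\alpha b)}\gamma^{1+1/b}$. Since $b\to\infty$, this proves (b). ∎

*Proof of (c).* Let $\mu$ now denote the Gibbs measure on the torus, and let $\mathcal E(f)=\sum_v\mu(\operatorname{Var}_vf)$. Here $\operatorname{Var}_D$ is the variance given the labels outside $D$.

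By (7), take a scheme with $\varepsilon=(\log N)^{-10}$ and $\rho=O((\log\log N)^9)$. Let $k=\lceil2\log N\rceil$. The range of $\Phi_k$ is much smaller than the side of the torus, so our construction of $\Phi_k$ applies there.

For large $N$ we have $\zeta\le1/2$ and $eV\sqrt\varepsilon\le1/e$. By Lemma 3.4, with probability at least $1-1/N$ there is no large component. Fix such an $\omega$, and let $P$ be the Markov operator of $\Phi_k$.

By (6), $P^t(x,\cdot)$ is within total variation distance $N2^{-t}$ of $\mu$ for every $x$. So $P^t-\mu$ has norm at most $2N2^{-t}$ on $L^\infty(\mu)$, and at most $2$ on $L^1(\mu)$. By interpolation, its norm on $L^2(\mu)$ is at most $1/2$ for $t=\lceil\log_2(16N)\rceil$. Hence
$$\operatorname{Var}_\mu f\le4\|f-P^tf\|_2^2.$$

The operator $P^t$ is an average of products $\Pi_1\cdots\Pi_u$ with $u\le t(\rho+1)$. Each $\Pi_j$ is the conditional expectation given the labels outside the blocks of one round. These operators are contractions, so
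$$\|f-\Pi_1\cdots\Pi_uf\|_2\le\sum_j\|f-\Pi_jf\|_2.$$
The blocks of a round are conditionally independent. Their sizes and diameters are at most $kV=(\log N)^{1+o(1)}$. By the Efron–Stein inequality and Lemma B.1, with probability tending to one,
$$\|f-\Pi_jf\|_2^2\le\sum_D\mu(\operatorname{Var}_Df)\le N^{o(1)}\mathcal E(f).$$

Thus $\operatorname{Var}_\mu f\le N^{o(1)}\mathcal E(f)$, and the discrete-time dynamics has relaxation time $N^{1+o(1)}$. Its mixing time is at most this times $\log(4/\min_x\mu(x))$ [LP17, Chapter 12]. That logarithm is at most $O(N)+\sum_e\|\psi_e\|$, which is $N^{1+o(1)}$ with probability tending to one. ∎

*Proof of (d).* Include the noise that generates $\psi'$ in $\omega$. Take the scheme of Proposition 3.3 with error at most $\frac12\rho^{-13d}$, and keep its reference chain. After each block update of $x^t$, use a maximal coupling to convert the sample into one from the corresponding conditional law for $\psi'$. This gives a scheme for $\psi'$ of the same range.

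A conversion changes a block $D$ with probability at most $\sum_{e\text{ meeting }D}\min(1,\|\psi'_e-\psi_e\|)$, whatever the boundary labels. If no block meeting $B_\rho$ is ever changed, the output at the origin is as before. So the new error is at most $\frac12\rho^{-13d}+C_\rho\delta$, where $C_\rho$ depends only on $\rho$ and $d$.

For small $\delta$, Proposition 3.5 gives (7) for $\psi'$. The proof of uniqueness used only (7), and the proof of (c) used only (7) and (1). ∎

## 4 Future directions

**Sharpness.** By Theorem 1.2, non-uniqueness forces $\iota(\ell)>\ell^{-M}$ for all large $\ell$. We do not know whether $\iota$ decays rapidly at every noise level strictly above the synchronization threshold of the $\pm J$ model. If it does, then the thresholds for uniqueness and for synchronization coincide on the Nishimori line.

**Removing the conditioning.** The definition of $\iota$ allows an arbitrary set $S$ of revealed labels. This costs nothing in the percolation regime. Is decay of information between concentric boxes, with no revealed labels, already sufficient?

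**Asymmetric channels.** This note does not settle the subadditivity conjectures of [AB19]. A version of their path bound that tolerates revealed labels would feed directly into Theorem 1.2, and could enlarge its range for asymmetric channels.

## Appendix A: A martingale lemma

**Lemma A.1.** *Let $w=b^2$, and let $G_0,\ldots,G_w$ be a martingale with values in $(0,1]$ and mean $\gamma$. Put $Z_i=\min_{(i-1)b\le j\le ib}G_j$. Then*
$$\sum_{i=1}^b\mathbb EZ_i\ge\frac{\gamma^{1+1/b}}{2(w+1)^4}.$$

*Proof.* Let $\hat{\mathbb P}$ have density $G_w/\gamma$, and let $K=(w+1)^2$. For $i<j$,
$$\hat{\mathbb P}(G_j<G_i/K)=\gamma^{-1}\mathbb E[G_j;\,G_j<G_i/K]\le1/K.$$
Likewise $\hat{\mathbb P}(G_0<\gamma/K)\le1/K$. There are $\binom{w+1}2+1\le K/2$ of these events. So with $\hat{\mathbb P}$-probability at least $1/2$ none occurs.

In that case $G_w/G_0\le K/\gamma$, and therefore some $i$ satisfies
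$$G_{ib}\le(K/\gamma)^{1/b}G_{(i-1)b}\le K^2\gamma^{-1/b}Z_i.$$
Since $Z_i$ is determined at time $ib$,
$$\sum_i\mathbb EZ_i=\gamma\,\hat{\mathbb E}\sum_i\frac{Z_i}{G_{ib}}\ge\frac{\gamma^{1+1/b}}{2K^2}.\qquad∎$$

## Appendix B: Relaxation in small blocks

**Lemma B.1.** *Assume (1), and let $s=(\log N)^{1+o(1)}$ and $\alpha>0$. With probability tending to one, every subset $D$ of the torus with size and diameter at most $s$ satisfies*
$$\operatorname{Var}_{\mu_D^\tau}f\le N^\alpha\sum_{v\in D}\mu_D^\tau(\operatorname{Var}_vf)\qquad\text{for all }\tau,f.$$

*Proof.* We use two standard facts about the best constant in this inequality. For a product measure, it is at most the largest of the constants of the factors. Deleting a set of edge potentials changes it by a factor of at most $\exp(\sum\|\psi_e\|)$. The second fact holds because each variance term is a minimum of integrals of squares, and is therefore monotone in the underlying measure.

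Let $h=\lceil s^{1/(d+1)}\rceil$. There are $N^{1+o(1)}$ edge sets with at most $2dh^d$ edges and diameter at most $s+2$. Since $h^d=o(\log N)$, assumption (1) and the exponential Markov inequality show that, with probability tending to one, all these sets have $\sum\|\psi_e\|\le\frac\alpha2\log N$.

Cut $D$ into cells by a grid of spacing $h$. The set $D$ has at most $ds$ internal edges, so for some shift of the grid at most $ds/h\le dh^d$ of them join different cells. Deleting these costs a factor $N^{\alpha/2}$ and leaves a product over the cells.

Each cell meets at most $2dh^d$ edges. Deleting those costs another factor $N^{\alpha/2}$ for that cell and leaves a product of copies of $\pi$, whose constant is $1$. ∎
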